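# Sharp thresholds for the global stability of random recurrent networks beyond spectral radius one

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study when a recurrent network with Gaussian weights of spectral radius $g$ forgets its initial state. Mean-field theory predicts a threshold, the edge of chaos, which can lie well above $g=1$. That prediction concerns typical initial states and leaves open whether other attractors exist. For ReLU networks we prove that the global threshold is exactly $g=\sqrt2$. Below it, with high probability, all trajectories merge exponentially fast, simultaneously for all input sequences. Above it, every trajectory with nonvanishing inputs diverges. In particular, a random ReLU equilibrium layer has a unique, globally attracting fixed point for $g<\sqrt2$, and no fixed point for $g>\sqrt2$ and nonzero input. For tanh networks we prove global stability up to the edge of chaos whenever the input strength exceeds an absolute constant. The main tool is an asymptotic version of Gordon's comparison inequality for several vectors that are multiplied by the same Gaussian matrix.

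## 1. Introduction

Echo state networks [11] and deep equilibrium models [2] apply one weight matrix many times. Both rely on the result being independent of the state from which the iteration starts. In reservoir computing this requirement is called the *echo state property*. For an equilibrium model it guarantees that the layer is well defined and can be evaluated by iteration. The weights of a reservoir are random throughout, and those of an equilibrium model are random at initialization.

We consider the recursion
$$x_{t+1}=\varphi(gWx_t+Uu_t),\qquad x_t\in\mathbb R^N,\quad u_t\in\mathbb R^k. \tag{1.1}$$
The activation $\varphi$ acts on each coordinate, $W$ has independent $\mathcal N(0,1/N)$ entries, and $U$ has independent standard Gaussian entries. For large $N$, the matrix $gW$ has spectral radius close to $g$ and operator norm close to $2g$. We ask for which $g$ a single draw of $(W,U)$ satisfies
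$$\|x_t-x_t'\|_2\le C\rho^t\|x_0-x_0'\|_2\qquad(t\ge0) \tag{1.2}$$
with $\rho<1$, for **all** pairs of trajectories that share an input sequence.

The operator norm gives (1.2) for $g<1/2$. No argument that uses only $0\le\varphi'\le1$ can get past $g=1$, because the linear network is unstable there. Mean-field theory predicts stability as long as $g^2\,\mathbb E\varphi'(z)^2<1$, where $z$ is a typical preactivation [6, 13, 19]. Wainrib and Galtier [19] call this the *local* echo state property, and point out that it may leave the network with many attractors. The problem is whether the local criterion is also the global one. It is difficult because the initial state has $N$ free coordinates and may depend on the matrix that is reused at every step.

### 1.1 Main results for ReLU networks

For the ReLU, the mean-field threshold is $g=\sqrt2$, which is the scale of the He initialization. We show that this is the global threshold (Theorem 4.1). For $k\le cN$, the following hold with probability at least $1-e^{-cN}$.

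| Gain | Recurrent network | Equation $x=\operatorname{ReLU}(gWx+Uu)$ |
|---|---|---|
| $g<\sqrt2$ | (1.2) holds for all states and inputs, at any prescribed rate $\rho>g/\sqrt2$ | exactly one solution for every $u$ |
| $g>\sqrt2$ | every trajectory with nonzero inputs diverges exponentially | no solution for any $u\ne0$ |

These statements concern finite networks and infinite time. The states and inputs need not be bounded.

### 1.2 Main results for tanh networks

For $\varphi=\tanh$, the edge of chaos depends on the input strength $\sigma$ and grows like $\sqrt\sigma$. We prove (1.2) for all gains below this edge, provided that $\sigma$ exceeds an absolute constant. For every $\sigma>0$ we also obtain an explicit range of gains that extends beyond $1$ (Theorem 5.1). For small $\sigma$, a gap between this range and the edge of chaos remains.

### 1.3 Related work

1. **Global conditions.** The condition $\|gW\|_{\rm op}<1$ is due to Jaeger [11]. It was refined by diagonal rescaling in [4, 21]. These criteria also cover the linear network, so they cannot hold for $g>1$. The analyses of random equilibrium models in [7, 12] assume a contraction in operator norm. The monotonicity condition of [20] gives well-posedness for $g<1/\sqrt2$ in our model.

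2. **Typical initial states.** Zhang, Miller and Wang [22] show one-step contraction for $g<1$ and a pair of states fixed in advance. Mean-field theory originates in [18] and is developed for reservoirs in [13, 19]. Dong et al. [6] find the ReLU threshold $\sqrt2$ for the infinite-width kernel recursion with independent initial states. The sensitivity of equilibrium models to their initialization is studied in [1]. To our knowledge, global stability up to these thresholds has not been proved before.

3. **Uniform Jacobian bounds.** Dirksen et al. [5] bound the Jacobians of ReLU networks with independent layers and width much larger than the input dimension. They compare every activation pattern with a reference pattern that differs in few places. Lemma 2.3 uses a comparison of this kind.

4. **Gaussian comparison.** Gordon's inequality [9] controls the image of one vector under a Gaussian matrix. Montanari and Zhou [14] use it to obtain a sharp Wasserstein bound for one-dimensional projections, and use other methods in higher dimensions. Our extension to several vectors uses tools from spin glass theory: interpolation [3, 10], the Ghirlanda–Guerra identities [8, 16], and Mourrat's way of obtaining concentration at an optimizing parameter [15]. That these identities force matrix overlaps to be symmetric is due to Panchenko [17]. We include a short proof of the version we need, based on the recursion behind Talagrand's positivity principle (see [16]).

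### 1.4 Structure of the paper

Section 2 introduces Gaussian couplings and an estimate for tangent vectors. Section 3 states the comparison theorem and derives a criterion for contraction. Sections 4 and 5 apply it to the two activations. The main text explains the arguments, and the appendices contain the complete proofs.

### 1.5 Notation

For a vector or matrix $X$ of any size, put $|X|=\|X\|_F/\sqrt N$. We write $X_j$ for the $j$-th column, $M\bullet S=\operatorname{tr}(M^TS)$, and $\odot$ for the entrywise product. For a random variable $f$, $\|f\|$ is its $L^2$ norm. We set $a_\pm=\max\{\pm a,0\}$ and $\operatorname{ReLU}'(0)=0$. The letter $G$ denotes a standard Gaussian variable. Constants $C,c>0$ may change from line to line and never depend on $N$ or $k$.

## 2. Setting and preliminary results

### 2.1 Setting

**Assumption 2.1.** The entries $W_{ij}\sim\mathcal N(0,1/N)$ and $U_{ij}\sim\mathcal N(0,1)$ are jointly independent, $1\le k\le N$, and $\varphi$ is the ReLU or tanh.

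A centered Gaussian bias is included by holding one input coordinate constant. Put $n=N+k$ and
$$A=[\,W,\ U/\sqrt N\,],\qquad \xi_t=(gx_t,\sqrt N u_t),\qquad h_t=A\xi_t .$$
Then $A\in\mathbb R^{N\times n}$ has independent $\mathcal N(0,1/N)$ entries, $x_{t+1}=\varphi(h_t)$, and $|\xi_t|^2=g^2|x_t|^2+\|u_t\|_2^2$.

### 2.2 Gaussian couplings

**Definition 2.2.** A *coupling* is a probability space carrying a uniform index $I\in\{1,\dots,N\}$ and two independent standard Gaussian vectors $Z,Y\in\mathbb R^m$. The index may depend on $(Z,Y)$ in any way.

In a coupling, a vector $v$ in $\mathbb R^N$ or $\mathbb R^n$ is identified with the random variable $v_I$. Thus $\|v\|\le|v|$, with equality for $v\in\mathbb R^N$. For a random variable $f$, set
$$\omega(f)=\|\mathbb E[fY]\|_2=\max_y\mathbb E[fy]\le\|f\|,$$
where $y$ ranges over the linear forms in $Y$ of variance one.

Given $X\in\mathbb R^{n\times m}$ and $H\in\mathbb R^{N\times m}$, let $Q=X^TX/N$. The *Gaussian attached to* $X_j$ is $z_j=(Q^{1/2}Z)_j$, which has variance $|X_j|^2$. The *excess* of the column $X_j$ is
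$$\|H_j-z_j\|^2-\omega(X_j)^2 .$$
Unless stated otherwise, $H=AX$. The matrix $A$ is held fixed in all expectations over a coupling.

The first term of the excess measures how far the output is from Gaussian. The second measures how strongly the input is correlated with an independent Gaussian.

### 2.3 Tangent vectors

We call $D\in[0,1]^N$ *$(s,\eta)$-regular* in a coupling if there is a function $D^\circ$ of $Z$ such that
$$\|D-D^\circ\|_{L^4}\le\eta,\qquad\|D^\circ\|\le s,\qquad\|D^\circ\zeta\|\le s\|\zeta\|\ \text{ for every linear form }\zeta\text{ in }Z .$$

**Lemma 2.3.** Let $g,s>0$ and $\mu>gs$. There are $\eta,c_1,C_1>0$, depending only on $g,s,\mu$, with the following property. Let $L\ge1$, let $v_{j+1}=D_j\odot gWv_j$ with $D_j\in[0,1]^N$ for $0\le j<L$, and put
$$V^2=\sum_{j=0}^L\mu^{-2j}|v_j|^2 .$$
Suppose that the vectors $\mu^{-j}(gv_j,0)$, $j<L$, are among the columns of $X$. In any coupling, the sum $\mathcal E_{\rm tan}$ of their excesses is at least $-g^2V^2$. If all $D_j$ are $(s,\eta)$-regular, then
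$$\mathcal E_{\rm tan}\ge c_1V^2-C_1|v_0|^2 .$$

The constants do not depend on $L$. The proof is in Appendix A.

## 3. A comparison theorem for several vectors

The next theorem applies to all matrices $X$ at once, so $X$ may depend on $A$.

**Theorem 3.1.** For every $m\in\mathbb N$ and $\delta>0$ there is $c>0$ such that, if $N\ge1/c$ and $k\le cN$, the following holds with probability at least $1-e^{-cN}$. We have $\|A\|_{\rm op}\le3$, and every $X\in\mathbb R^{n\times m}$ admits a coupling in which
$$\sum_{j=1}^m\|AX_j-z_j\|^2\le\sum_{j=1}^m\omega(X_j)^2+\delta|X|^2 .$$

We deduce it from an inequality of Gordon type.

**Proposition 3.2.** Fix $m\in\mathbb N$, $\Lambda>0$ and $\varepsilon\in(0,1]$. Let $\Sigma$ be a nonempty set of at most $e^{\Lambda N}$ pairs $(X,H)$ with $|X|=1$ and $|H|\le3$, all having the same matrix $Q=X^TX/N$. Let $\mathbf Z\in\mathbb R^{N\times m}$ and $\mathbf Y\in\mathbb R^{n\times m}$ be independent standard Gaussian matrices. Then
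$$\mathbb E\max_\Sigma\Big[-\frac{|AX-H|^2}{\varepsilon}\Big]\le\mathbb E\max_\Sigma\Big[\Big\|\frac{\mathbf Y^TX}{N}\Big\|_F^2-\frac{|\mathbf ZQ^{1/2}-H|^2}{1+\varepsilon}\Big]+o(1)$$
as $N\to\infty$, uniformly in $\Sigma$, $Q$ and $n\le2N$.

*Proof sketch.* We interpolate between $AX$ and $\mathbf ZQ^{1/2}$ in a soft maximum, and add a linear Gaussian field whose covariance we optimize. The derivative involves the overlap matrix of two samples from the Gibbs measure. Optimality of the field controls the contribution of the symmetric part of this matrix. The antisymmetric part is absent for $m=1$ and has no definite sign otherwise. A small perturbation makes it negligible. Appendix B proves both results.

Together with Lemma 2.3, this gives a criterion for (1.2).

**Proposition 3.3.** Let $\rho>gs>0$, let $\mathcal U\subseteq\mathbb R^k$, and let $\mathcal X\subseteq\mathbb R^N$ be convex and invariant under (1.1) with inputs in $\mathcal U$. Suppose that to every such trajectory $x_0,\dots,x_T$ with $\xi_0,\dots,\xi_{T-1}\ne0$ one can assign $T$ *state columns* in $\mathbb R^n$, each with $|\cdot|\le K_T$. Suppose further that whenever these are among the columns of some $X$, the sum $\mathcal E_{\rm st}$ of their excesses satisfies, in every coupling:

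1. $\mathcal E_{\rm st}\ge-C_0$.
2. For all $b,\eta>0$, if $\mathcal E_{\rm st}\le b$, then $\varphi'(h_t)$ is $(s,\eta)$-regular for $T_1(b,\eta)\le t<T$.

Here $K_T,C_0,T_1$ must be independent of $N$, $k$, $A$ and the trajectory, and $C_0,T_1$ must also be independent of $T$.

Then there are $C,c>0$ such that, for $N\ge C$ and $k\le cN$, with probability at least $1-e^{-cN}$, estimate (1.2) holds for all $x_0,x_0'\in\mathcal X$ and all input sequences in $\mathcal U$.

*Proof.* Fix $\mu\in(gs,\rho)$ and take $\eta,c_1,C_1$ from Lemma 2.3. Choose $M$ with $c_1M^2>C_0+C_1+1$, and put $T_1=T_1(1+g^2M^2,\eta)$. Choose $T>T_1$ so large that
$$M\mu^{T-T_1}(3g)^{T_1}\le\rho^T .$$
We work on the event of Theorem 3.1 with $m=2T-T_1$ and $\delta=(TK_T^2+g^2M^2)^{-1}$.

Fix the inputs and move $x_0$ along a segment in $\mathcal X$. At all but finitely many points of the segment, the derivatives $v_t$ of $x_t$, $t\le T$, exist and satisfy
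$$v_{t+1}=\varphi'(h_t)\odot gWv_t .$$
For the ReLU this holds because the segment splits into finitely many intervals on which each preactivation is affine and of constant sign, possibly zero. We claim that $|v_T|\le\rho^T|v_0|$.

First suppose that $\xi_0,\dots,\xi_{T-1}\neq0$, and let $V^2=\sum_{t=T_1}^T\mu^{-2(t-T_1)}|v_t|^2$. Assume that $V>M|v_{T_1}|$. Rescale the $v_t$ so that $V=M$ and $|v_{T_1}|<1$. Let $X$ consist of the state columns and the vectors $\mu^{-(t-T_1)}(gv_t,0)$ for $T_1\le t<T$. Theorem 3.1 provides a coupling with $\mathcal E_{\rm st}+\mathcal E_{\rm tan}\le1$.

The first bound of Lemma 2.3 gives $\mathcal E_{\rm st}\le1+g^2M^2$. By condition 2, the second bound of that lemma therefore applies, and
$$1\ge-C_0+c_1M^2-C_1 .$$
This contradicts the choice of $M$. Hence $|v_T|\le M\mu^{T-T_1}|v_{T_1}|\le\rho^T|v_0|$.

Now suppose that $\xi_t=0$ for some $t<T$. For the ReLU, this gives $\varphi'(h_t)=0$ and thus $v_T=0$. For tanh we use the proposition only when $0\notin\mathcal U$, and **we include this in its hypotheses**, so the case does not occur.

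Integrating along the segment shows that any $T$ consecutive steps are $\rho^T$-Lipschitz on $\mathcal X$. Each single step is $3g$-Lipschitz, and (1.2) follows. ∎

## 4. The threshold for ReLU networks

**Theorem 4.1.** Let $\varphi=\operatorname{ReLU}$ and $g,\rho>0$ with $\rho\ne g/\sqrt2$. There are $C,c>0$, depending only on $g$ and $\rho$, such that for $N\ge C$ and $k\le cN$ the following holds with probability at least $1-e^{-cN}$.

1. If $\rho>g/\sqrt2$, then (1.2) holds for all $x_0,x_0'\in\mathbb R^N$ and all input sequences in $\mathbb R^k$.
2. If $\rho<g/\sqrt2$, then every trajectory whose inputs are all nonzero satisfies $\|x_{t+1}\|_2\ge\rho\|x_t\|_2>0$ for all $t\ge C$.

**Corollary 4.2.** Under the same conditions, with constants depending only on $g$:

1. If $g<\sqrt2$, then for every $u$ the equation $x=\operatorname{ReLU}(gWx+Uu)$ has exactly one solution. Fixed-point iteration converges to it exponentially from every starting point.
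2. If $g>\sqrt2$, then for every $u\ne0$ the equation has no solution, and there are two trajectories with constant input $u$ whose distance tends to infinity.

*Proof.* Choose $\rho$ strictly between $1$ and $g/\sqrt2$. In the first case, an iterate of the update map is a contraction of $\mathbb R^N$. In the second case, Theorem 4.1 excludes constant trajectories. Moreover, $(x_t)$ and $(x_{t+1})$ are trajectories with the same input, and their distance is at least $(\rho-1)\|x_t\|_2$ for large $t$. ∎

The main step is a scale-invariant inequality for a single neuron.

**Lemma 4.3.** Let $z$ be a standard Gaussian variable independent of $Y$. Let $h\in L^2$ with $h_+\ne0$, and put $a=\omega(h_+)/\|h_+\|$. Then, with an absolute constant $c>0$,
$$\|h-z\|^2\ge a^2+ca^3 .$$

*Proof sketch of Theorem 4.1.* We use the state columns $\sqrt{t+1}\,\xi_t/|\xi_t|$. By Lemma 4.3, their excesses almost telescope and leave a positive cubic remainder at each step. A bounded total excess then forces the normalized preactivations to be close to Gaussian at all late times. Half of the neurons are active at those times, so Proposition 3.3 applies with $s=1/\sqrt2$. The same approximation gives the growth of the norm. See Appendix C.

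## 5. Networks with tanh activation

For $\varphi=\tanh$ and $q,\sigma>0$, define
$$s(q)=\|\varphi'(\sqrt q\,G)\|,\qquad F(q)=\sigma^2+g^2\|\varphi(\sqrt q\,G)\|^2 .$$
Let $q_*\in[\sigma^2,\sigma^2+g^2]$ solve $F(q_*)=q_*$. For inputs of norm $\sigma$, the mean-field Lyapunov exponent is $\ln(gs(q_*))$. The edge of chaos is thus the curve $gs(q_*)=1$ [6, 19].

**Theorem 5.1.** There is an absolute constant $\sigma_0$ with the following property. Let $g>0$ and $0<\sigma\le\bar\sigma$, and suppose that one of these conditions holds:

- **(a)** $gs(\bar q)<1$ for $\bar q=\sigma^2$;
- **(b)** $\sigma\ge\sigma_0$ and $gs(\bar q)<1$ for $\bar q=q_*$.

Then for every $\rho>gs(\bar q)$ there are $C,c>0$ such that, for $N\ge C$ and $k\le cN$, with probability at least $1-e^{-cN}$, estimate (1.2) holds for all $x_0,x_0'\in[-1,1]^N$ and all inputs with $\sigma\le\|u_t\|_2\le\bar\sigma$.

A new difficulty arises here. An atypical trajectory may lower its norm, which reduces saturation and increases the effective gain. The second part of the next lemma shows that lowering the norm also lowers $\omega$.

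**Lemma 5.2.** Let $z\sim\mathcal N(0,q)$ be independent of $Y$ and let $h\in L^2$. Then
$$\omega(\varphi(h))\le s(q)\|h-z\| .$$
If $q\ge1$ and $\Delta=(\|\varphi(z)\|^2-\|\varphi(h)\|^2)_+$, then, with an absolute constant $c_0\in(0,1/2]$,
$$\omega(\varphi(h))\le e^{-c_0\Delta}s(q)\|h-z\| .$$

*Proof sketch of Theorem 5.1.* We use the columns $\xi_t$ with exponentially increasing weights. In case (b), the weights also account for the deficit of $|\xi_t|^2$ below $q_*$. When the input is strong, the factor $e^{-c_0\Delta}$ outweighs all later gains caused by this deficit. See Appendix D.

**Remark 5.3.** We do not know whether (b) holds without the restriction $\sigma\ge\sigma_0$. For tanh we prove only the stable side of the transition, and refer to [6, 19] for the mean-field description of the other side. Our proofs use the Gaussian distribution of the weights and do not give explicit constants.

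# Appendix

## A. Proof of Lemma 2.3

The first bound follows from $\omega(f)\le\|f\|$.

For the second, let $p_j=gWv_j$, and let $\mu^{-j}\zeta_j$ be the Gaussian attached to $\mu^{-j}(gv_j,0)$. Then $\|\zeta_j\|=g|v_j|$. The $L^4$ norm of a centered Gaussian is at most twice its $L^2$ norm. Regularity and Hölder's inequality therefore give
$$|v_{j+1}|\le\|D_j\zeta_j\|+\|p_j-\zeta_j\|\le(s+2\eta)g|v_j|+\|p_j-\zeta_j\| .$$
Let $y$ be a linear form in $Y$ of variance one. Since $y$ is independent of $Z$, we have $\mathbb E[yD_j^\circ\zeta_j]=0$ and $\|yD_j\|\le s+2\eta$. Hence
$$\mathbb E[yv_{j+1}]=\mathbb E[yD_j(p_j-\zeta_j)]+\mathbb E[y(D_j-D_j^\circ)\zeta_j]\le(s+2\eta)\|p_j-\zeta_j\|+2\eta g|v_j| .$$
Fix $\theta\in(gs/\mu,1)$ and take $\eta$ so small that $g(s+2\eta)\le\theta\mu$. Put
$$B^2=\sum_{j<L}\mu^{-2j}\|p_j-\zeta_j\|^2,\qquad\Omega^2=\sum_{j<L}g^2\mu^{-2j}\omega(v_j)^2,$$
so that $\mathcal E_{\rm tan}=B^2-\Omega^2$. The triangle inequality in $\ell^2$ yields
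$$V\le\frac{|v_0|+B/\mu}{1-\theta},\qquad\Omega\le g|v_0|+\theta B+\frac{2\eta g^2}{\mu}V .$$
After decreasing $\eta$, we get $\Omega\le C|v_0|+\frac{1+\theta}2B$. Thus $B^2-\Omega^2\ge cB^2-C|v_0|^2$, and the bound on $V$ completes the proof. ∎

## B. Proof of the comparison theorem

### B.1 Symmetry of overlaps

Consider a random probability measure on finitely many configurations, each carrying a matrix $X$ with $m$ columns and $|X|\le1$. We write $\langle\cdot\rangle$ for the average over independent samples, with matrices $X^1,X^2,\dots$, and put
$$R_{ll'}=(X^l)^TX^{l'}/N,\qquad a(R)=\|R-R^T\|_F^2 .$$
For a function $K$ of a matrix and a function $f$ of the first $r$ samples, define the Ghirlanda–Guerra defect
$$\operatorname{GG}_r(f,K)=\Big|r\,\mathbb E\langle fK(R_{1,r+1})\rangle-\mathbb E\langle f\rangle\,\mathbb E\langle K(R_{12})\rangle-\sum_{l=2}^r\mathbb E\langle fK(R_{1l})\rangle\Big| .$$

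**Lemma B.1.** For all $m$ and $\theta>0$ there is $J_0$ with the following property. If $\operatorname{GG}_r(f,a^p)\le1/J_0$ for all $r,p\le J_0$ and all $f$ bounded by one, then $\mathbb E\langle a(R_{12})\rangle\le\theta$.

*Proof.* Suppose not. Then a sequence of counterexamples with $J_0\to\infty$ has overlap arrays that converge in law to an exchangeable array with $\mathbb E\,a(R_{12})\ge\theta$. In the limit, the defect vanishes when $f$ is a continuous function of the overlaps and $K$ is a polynomial in $a$. These identities are equalities of finite measures on a compact space. They therefore extend to bounded measurable $f$ and bounded measurable functions of $a$.

Join $l$ and $l'$ by an edge if $a(R_{ll'})>\theta/2$. An edge has probability $p>0$. Let $p_r$ be the probability that $1$ is joined to each of $2,\dots,r$. The identities give $rp_{r+1}=(r-1+p)p_r$, so
$$rp_{r+1}=p\prod_{j=1}^{r-1}(1+p/j)\longrightarrow\infty .$$
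By exchangeability, $rp_r$ is the expected number of vertices in $\{1,\dots,r\}$ that are joined to all the others. These vertices form a clique. Hence cliques of every size have positive probability. This is an open condition, so arbitrarily large cliques also occur among actual matrices in the sequence of counterexamples.

For each edge $l<l'$ there is a pair $(i,j)$ with
$$(R_{ll'})_{ij}-(R_{l'l})_{ij}\ge\theta':=\sqrt{\theta/2}\,/m .$$
By Ramsey's theorem, for every $L$ we find $X^1,\dots,X^L$ for which one pair $(i,j)$ works for all $l<l'$. Then
$$c\theta'L\ln L\le\sum_{l\ne l'}\frac{X_i^l\cdot X_j^{l'}}{N(l'-l)}\le\pi L .$$
The upper bound is Hilbert's inequality: the matrix with off-diagonal entries $1/(l'-l)$ and zero diagonal has norm at most $\pi$. For large $L$ this is a contradiction. ∎

### B.2 Proof of Proposition 3.2

Fix $\delta>0$ and put $\beta=\Lambda/\delta$. Let $\theta>0$ be a small number, to be chosen in terms of $m,\varepsilon,\beta,\delta$, and let $J_0$ be given by Lemma B.1.

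**Step 1 (The interpolation).** Every polynomial in $R_{12}$ that is invariant under transposition is a linear combination of polynomials in $R_{12}$ that are positive semidefinite kernels in $(X^1,X^2)$. Indeed, a monomial has the form $b(X^1)\cdot b'(X^2)$, where $b$ and $b'$ are tensor products of normalized columns. The sum of this monomial and its transpose is half the difference of the Gram kernels of $b+b'$ and $b-b'$.

Choose such kernels $K_1,\dots,K_J$, bounded by one, whose span contains $a,a^2,\dots,a^{J_0}$ and the entries of $R+R^T$. Let $\gamma_1,\dots,\gamma_J$ be independent centered Gaussian processes on $\Sigma$ with covariances $N^{3/4}K_j(R_{12})$. We take $A,\mathbf Z,\mathbf Y$ and these processes to be independent.

Let $\tau\in[0,1]$, let $P\succeq0$ be an $m\times m$ matrix, and let $\lambda\in[0,2]^J$. For $\alpha=(X,H)\in\Sigma$, set
$$V(\alpha)=\sqrt\tau AX+\sqrt{1-\tau}\,\mathbf ZQ^{1/2}-H,\qquad e_\tau=1+\varepsilon-\tau,$$
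$$\mathcal H(\alpha)=\beta\Big[-\frac{N|V(\alpha)|^2}{2e_\tau}+\operatorname{tr}(P^{1/2}\mathbf Y^TX)\Big]+\sum_j\lambda_j\gamma_j(\alpha).$$
Put $\mathcal L=\ln\sum_\alpha e^{\mathcal H(\alpha)}$ and $\mathcal F=\mathbb E\mathcal L/(\beta N)$. The bracket $\langle\cdot\rangle$ now refers to the Gibbs weights $e^{\mathcal H-\mathcal L}$. Define
$$\Phi(\tau,P,\lambda)=\mathcal F-\tfrac12\operatorname{tr}P-\delta\tau-\frac{8}{\beta N^{1/4}}\sum_j(\lambda_j-1)^2 .$$
The term containing $P$ changes $\mathcal F$ by at most $\sqrt{2m\operatorname{tr}P}$. Hence $\Phi$ attains its maximum, and every maximizer has $\operatorname{tr}P\le8m$. Fix a maximizer $(\tau,P,\lambda)$. We will show that $\tau=0$ for large $N$.

**Step 2 (Identities at the maximizer).** The random variable
$$\max_\alpha|V(\alpha)|\le\|A\|_{\rm op}+|\mathbf Z|+3 \tag{B.1}$$
has all moments bounded uniformly in $N$. The Gaussian Poincaré inequality therefore gives $\operatorname{Var}\mathcal L\le CN$, uniformly over $\lambda\in[0,2]^J$.

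Fix $j$, regard $\mathcal L$ as a convex function of $\lambda_j$, and put $\ell=\mathbb E\mathcal L$. Gaussian integration by parts gives
$$\ell'=\mathbb E\langle\gamma_j\rangle=\lambda_jN^{3/4}\big(K_j(Q)-\mathbb E\langle K_j(R_{12})\rangle\big),$$
which is at most $4N^{3/4}$ in absolute value. Since $\lambda_j$ maximizes $\ell-8N^{3/4}(\lambda_j-1)^2$, we have $\lambda_j\in[3/4,5/4]$ and
$$0\le\ell(\lambda_j+u)-\ell(\lambda_j)-u\ell'(\lambda_j)\le8N^{3/4}u^2\qquad\text{for }u\in[-\tfrac12,\tfrac12].$$
In particular,
$$\mathbb E\langle(\gamma_j-\langle\gamma_j\rangle)^2\rangle=\ell''(\lambda_j)\le16N^{3/4}.$$
By convexity, $\mathcal L'=\langle\gamma_j\rangle$ lies between the left and right difference quotients of $\mathcal L$ with step $u$. Thus
$$\mathbb E|\mathcal L'-\ell'|\le16N^{3/4}u+C\sqrt N/u .$$
Taking $u=N^{-1/8}$, we obtain
$$\mathbb E\big\langle\,|\gamma_j-\mathbb E\langle\gamma_j\rangle|\,\big\rangle\le CN^{5/8}. \tag{B.2}$$

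Let $f$ be a function of $r$ samples, bounded by one, which may also depend on $(A,\mathbf Z)$. Integration by parts in $\gamma_j$ gives
$$\mathbb E\langle f\gamma_j(\alpha^1)\rangle=\lambda_jN^{3/4}\,\mathbb E\Big\langle f\Big(\sum_{l=1}^rK_j(R_{1l})-rK_j(R_{1,r+1})\Big)\Big\rangle .$$
Subtract $\mathbb E\langle f\rangle\mathbb E\langle\gamma_j\rangle$, and use $R_{11}=Q$ and (B.2). The result is
$$\operatorname{GG}_r(f,K_j)\le CN^{-1/8}. \tag{B.3}$$
By linearity and Lemma B.1, we get $\mathbb E\langle a(R_{12})\rangle\le\theta$ for large $N$.

**Step 3 (The derivative).** Set
$$M_{ll'}=\frac{V(\alpha^l)^TV(\alpha^{l'})}{Ne_\tau^2},\qquad S=Q-\frac{R_{12}+R_{12}^T}2=\frac{(X^1-X^2)^T(X^1-X^2)}{2N}\succeq0 .$$
Corresponding rows of $V(\alpha^1)$ and $V(\alpha^2)$ have cross-covariance $\tau R_{12}+(1-\tau)Q$, and different rows are independent. When $\alpha^1=\alpha^2$, this covariance does not depend on $\tau$. The Gaussian interpolation formula therefore gives
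$$\partial_\tau\mathcal F=\frac\beta2\,\mathbb E\langle M_{12}\bullet(Q-R_{12})\rangle-\frac12\operatorname{tr}\bar M,\qquad\bar M=\mathbb E\langle M_{11}\rangle\succeq0 .$$
The last term comes from differentiating $e_\tau$. The formula extends by continuity to one-sided derivatives at the endpoints.

Since $S\succeq0$, we have $M_{12}\bullet S\le\frac12(M_{11}+M_{22})\bullet S$. We bound the antisymmetric part of $R_{12}$ by Cauchy–Schwarz, (B.1) and Step 2. This yields
$$\mathbb E\langle M_{12}\bullet(Q-R_{12})\rangle\le\mathbb E\langle M_{11}\bullet S\rangle+C_{m,\varepsilon}\sqrt\theta .$$
Now apply (B.3) with $r=1$ to the entries of $M_{11}$, truncated at $N^{1/16}$. The truncation error tends to zero by (B.1), so
$$\mathbb E\langle M_{11}\bullet S\rangle=\bar M\bullet\mathbb E\langle S\rangle+o(1).$$

Finally, the process $\operatorname{tr}(P^{1/2}\mathbf Y^TX)$ has covariance $NP\bullet R_{12}$. The right derivative of $\mathcal F$ along $P+u\bar M$ at $u=0$ is therefore $\frac\beta2\bar M\bullet\mathbb E\langle S\rangle$. By maximality in $P$, this is at most $\frac12\operatorname{tr}\bar M$. Altogether,
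$$\partial_\tau\mathcal F\le\tfrac12\beta C_{m,\varepsilon}\sqrt\theta+o(1)<\delta$$
if $\theta$ is small and $N$ is large. A maximizer with $\tau>0$ would satisfy $\partial_\tau\mathcal F\ge\delta$. Hence $\tau=0$.

**Step 4 (The endpoints).** We now have $\Phi(1,0,\mathbf 1)\le\Phi(0,P,\lambda)$. On the left, keep only the configuration that minimizes $|AX-H|$. The $\gamma_j$ are centered and independent of $A$, so
$$\Phi(1,0,\mathbf 1)\ge\tfrac12\mathbb E\max_\Sigma\big[-|AX-H|^2/\varepsilon\big]-\delta .$$
On the right, Jensen's inequality removes the $\gamma_j$ at a cost of $O(N^{-1/4})$. Replacing the sum over $\Sigma$ by its largest term costs at most $\Lambda/\beta=\delta$. Moreover,
$$\operatorname{tr}(P^{1/2}\mathbf Y^TX)/N-\tfrac12\operatorname{tr}P\le\tfrac12\|\mathbf Y^TX/N\|_F^2 .$$
This proves the proposition with error $4\delta+o(1)$, and $\delta$ was arbitrary. ∎

### B.3 Proof of Theorem 3.1

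By homogeneity it suffices to treat $|X|=1$. Let $\mathcal T(X,H)$ be the infimum of the total excess over all couplings. We show that $\mathcal T(X,AX)<\delta$. On the set where $|X|=1$ and $|H|\le3$, the triangle inequality shows that $\mathcal T$ is Lipschitz in $(X,H,Q^{1/2})$, with an absolute constant.

Choose $\varepsilon$ small in terms of $m$ and $\delta$, and then $\eta$ small in terms of $\varepsilon$ and $\delta$. Take a finite $\eta$-net of the positive semidefinite $m\times m$ matrices of Frobenius norm one. For each element $Q^{1/2}$ of this net, let $\Sigma_Q$ be an $\eta$-net contained in
$$\{(X,H):\ X^TX/N=Q,\ |H|\le3,\ \mathcal T(X,H)\ge\delta/2\}.$$
We may take $\#\Sigma_Q\le e^{\Lambda N}$ with $\Lambda=\Lambda(m,\eta)$, and we discard empty sets.

Let $\mathbf Y'$ and $\mathbf Y''$ consist of the first $N$ and the last $k$ rows of $\mathbf Y$. Let $w$ be $|\mathbf Y''|$ plus the 2-Wasserstein distance between the empirical law of the rows of $[\mathbf Z,\mathbf Y']$ and $\mathcal N(0,I_{2m})$. By the law of large numbers, $\mathbb Ew^2\to0$ as $N\to\infty$ and $k/N\to0$.

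An optimal transport plan defines a coupling in the sense of Definition 2.2. In it, the triangle and Cauchy–Schwarz inequalities give
$$\mathcal T(X,H)\le|\mathbf ZQ^{1/2}-H|^2-\|\mathbf Y^TX/N\|_F^2+C(w+w^2).$$
For $\Sigma=\Sigma_Q$, the right side of Proposition 3.2 is thus at most $-\delta/2+C_m\varepsilon+o(1)$. For large $N$ and small $k/N$, it follows that
$$\mathbb E\min_{\Sigma_Q}|AX-H|^2\ge\varepsilon\delta/4 .$$
The quantity $\min_{\Sigma_Q}|AX-H|$ is an $N^{-1/2}$-Lipschitz function of the standard Gaussian matrix $\sqrt NA$. By Gaussian concentration, with probability at least $1-e^{-cN}$, it exceeds $\sqrt{\varepsilon\delta}/3$ for all of the finitely many $Q$, and also $\|A\|_{\rm op}\le3$.

On this event, suppose that $|X|=1$ and $\mathcal T(X,AX)\ge\delta$. Write $X=O(X^TX/N)^{1/2}$ with $O^TO=NI_m$. Replacing the square root by a nearby net point $Q^{1/2}$ gives a matrix $\tilde X$ with
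$$\tilde X^T\tilde X/N=Q,\qquad|X-\tilde X|\le\eta,\qquad\mathcal T(\tilde X,AX)\ge\delta/2 .$$
Hence some $(X',H')\in\Sigma_Q$ lies within $\eta$ of $(\tilde X,AX)$, and $|AX'-H'|\le7\eta$. This is a contradiction if $7\eta<\sqrt{\varepsilon\delta}/3$. ∎

## C. Proof of Theorem 4.1

*Proof of Lemma 4.3.* Assume $a>0$. Put $x=h_+/\|h_+\|$, $S=\{h>0\}$ and $b=\mathbb E[xz]$. Pointwise,
$$(h-z)^2\ge h_+^2-2h_+z+z_+^2+z_-^2\mathbb 1_S .$$
Taking expectations and minimizing over $\|h_+\|$ gives
$$\|h-z\|^2\ge\tfrac12-b^2+\mathbb E[z_-^2\mathbb 1_S].$$
Choose a linear form $y$ in $Y$ of variance one with $\mathbb E[xy]=a$. Then $G=(bz+ay)/\sqrt{a^2+b^2}$ is standard Gaussian. Since $x$ is nonnegative and supported on $S$,
$$a^2+b^2=(\mathbb E[xG])^2\le\mathbb E[G_+^2\mathbb 1_S]=\tfrac12-\mathbb E[G_+^2\mathbb 1_{S^c}].$$
Combining the two bounds, we obtain
$$\|h-z\|^2\ge a^2+\mathbb E\min\{G_+,z_-\}^2 .$$
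The coefficient of $y$ in $G$ is at least $a$. On the event $\{y\ge1,\ -a/2\le z\le-a/4\}$, the minimum is therefore at least $a/4$. This event has probability at least $ca$. ∎

*Proof of Theorem 4.1.* Take the state columns $\sqrt{t+1}\,\xi_t/|\xi_t|$ for $0\le t<T$, and denote the attached Gaussians by $\sqrt{t+1}\,z_t$. Each $z_t$ is standard. Put
$$\kappa_t=\big\|h_t/|\xi_t|-z_t\big\|,\qquad\bar\kappa_t=\min\{\kappa_t,1\},\qquad a_t=\omega(\xi_t)/|\xi_t|\le1,$$
and set $a_T=0$.

As a random variable, $\xi_{t+1}/|\xi_{t+1}|$ is a nonnegative multiple of $(h_t)_+$ with $L^2$ norm at most one. Lemma 4.3 thus gives $\kappa_t^2\ge a_{t+1}^2+ca_{t+1}^3$. This also holds when $a_{t+1}=0$. Distinguishing whether $a_{t+1}\le\kappa_t/2$, we deduce
$$a_{t+1}\le\bar\kappa_t,\qquad\kappa_t^2-a_{t+1}^2\ge2c_2\bar\kappa_t^3$$
with an absolute constant $c_2>0$. Consequently,
$$\mathcal E_{\rm st}=-a_0^2+\sum_{t<T}\Big[(t+1)(\kappa_t^2-a_{t+1}^2)-a_{t+1}^2\Big]\ge-C_0+c_2\sum_{t<T}(t+1)\bar\kappa_t^3 . \tag{C.1}$$
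Here $C_0$ is absolute, because $\sup_{\kappa\ge0}[\kappa^2-c_2(t+1)\kappa^3]\le C(t+1)^{-2}$ is summable.

**Part 1.** Inequality (C.1) gives condition 1 of Proposition 3.3. For condition 2, let $D_t^\circ=\mathbb 1_{z_t>0}$. By the symmetry $Z\mapsto-Z$, we have $\|D_t^\circ\|=1/\sqrt2$ and $\|D_t^\circ\zeta\|=\|\zeta\|/\sqrt2$ for every linear form $\zeta$ in $Z$.

If $\varphi'(h_t)\ne D_t^\circ$, then $h_t/|\xi_t|$ is at least as far from $z_t$ as $0$ is. Splitting according to whether $z_t\in[-\sqrt{\kappa_t},\sqrt{\kappa_t}]$ gives
$$\mathbb P(\varphi'(h_t)\ne D_t^\circ)\le\sqrt{\kappa_t}+\kappa_t .$$
If $\mathcal E_{\rm st}\le b$, then (C.1) gives $\bar\kappa_t^3\le(b+C_0)/(c_2(t+1))$. Hence condition 2 holds with $s=1/\sqrt2$. Apply Proposition 3.3 with $\mathcal X=\mathbb R^N$ and $\mathcal U=\mathbb R^k$.

**Part 2.** Nonzero inputs ensure that $\xi_t\ne0$. Apply Theorem 3.1 to the state columns alone, with $m=T$ and $\delta=T^{-2}$. It gives a coupling with $\mathcal E_{\rm st}\le1$, so $\bar\kappa_{T-1}\le CT^{-1/3}$ by (C.1). For $T$ large in terms of $g$ and $\rho$,
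$$\frac{|x_T|}{|\xi_{T-1}|}\ge\|(z_{T-1})_+\|-\kappa_{T-1}=\frac1{\sqrt2}-\kappa_{T-1}\ge\frac\rho g .$$
Thus $x_T\ne0$ and $|x_T|\ge\rho|x_{T-1}|$. The event of Theorem 3.1 covers all trajectories, so the same conclusion holds after every shift in time. ∎

## D. Proof of Theorem 5.1

We use two elementary facts, for $f=\varphi'$ and for $f=(\varphi')^2$. The function $q\mapsto\mathbb Ef(\sqrt q\,G)$ is nonincreasing, and $q\mapsto\sqrt q\,\mathbb Ef(\sqrt q\,G)$ is nondecreasing. Since $\int(\varphi')^2=4/3$, it follows that
$$s(1)^2\le\sqrt q\,s(q)^2\le1\qquad\text{for }q\ge1. \tag{D.1}$$

*Proof of Lemma 5.2.* Write $s=s(q)$ and $r=\|h-z\|$, and assume $r>0$. Put $\tau=r/s$, and let $y$ be a linear form in $Y$ of variance one. Define
$$\Gamma(u,v)=(u-v)_+-u_++v\mathbb 1_{u>0}.$$
This equals $(v-u)_+$ for $u>0$ and $(u-v)_+$ for $u\le0$. For every continuously differentiable $f$, we therefore have, pointwise,
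$$f(h)-f(z)-\tfrac12(h-z)^2=\int_z^h\big(f'(w)-(w-z)\big)\,dw\le\int_{\mathbb R}\Gamma(w-z,f'(w))\,dw . \tag{D.2}$$
We apply this to $f=\tau y\varphi-\frac b2\varphi^2$ with $b\ge0$.

Let $\Psi_v(w)=\mathbb E(w+\sqrt v\,G)_+$. Then $\Psi_v'$ and $\Psi_v''$ are the distribution function and the density of $\mathcal N(0,v)$, and $\partial_v\Psi_v=\Psi_v''/2$. With $v=q+\tau^2\varphi'(w)^2$ and $d=b\varphi(w)\varphi'(w)$, we compute
$$\mathbb E\,\Gamma(w-z,f'(w))=\Psi_v(w+d)-\Psi_q(w)-d\,\Psi_q'(w)\le\Psi_v(w)-\Psi_q(w)+\frac{d^2}{2\sqrt{2\pi q}} .$$
The inequality follows from Taylor's formula and from $d(\Psi_v'(w)-\Psi_q'(w))\le0$, which holds because $d$ has the sign of $w$.

For $0<u<\tau^2$, let $\ell_u>0$ solve $\tau^2\varphi'(\ell_u)^2=u$. Taking expectations in (D.2) and using Tonelli's theorem gives
$$\tau\,\mathbb E[y\varphi(h)]+\frac b2\big(\|\varphi(z)\|^2-\|\varphi(h)\|^2\big)\le\frac{r^2}2+\frac12\int_0^{\tau^2}\mathbb P\big((q+u)G^2\le\ell_u^2\big)\,du+\frac{b^2}{\sqrt q}. \tag{D.3}$$
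Replacing $q+u$ by $q$ increases the integral to exactly $\tau^2s^2$. With $b=0$, this proves the first assertion.

Now let $q\ge1$ and $\Delta>0$. If $\tau^2>9q/s(1)^4$, then $rs=\tau s^2>3$ by (D.1). In this case $\mathbb E[y\varphi(h)]\le1\le rse^{-\Delta}$, because $\Delta\le1$.

Otherwise, consider $u\in[\tau^2/4,\tau^2/2]$, for which $\ell_u\in[1/2,1]$. For these $u$, the replacement of $q+u$ by $q$ increases the integrand by at least
$$c\big(q^{-1/2}-(q+u)^{-1/2}\big)\ge c\tau^2q^{-3/2}.$$
So the right side of (D.3) is at most $\tau^2s^2-c_3\tau^4q^{-3/2}+b^2q^{-1/2}$, with an absolute constant $c_3>0$. Choosing $b=\sqrt{c_3}\,\tau^2q^{-1/2}$ and using (D.1), we obtain
$$\mathbb E[y\varphi(h)]\le rs\big(1-\tfrac12\sqrt{c_3}\,\Delta\big).$$
This proves the second assertion. ∎

*Proof of Theorem 5.1.* Put $q_t=|\xi_t|^2\ge\sigma^2$, $d_t=(\bar q-q_t)_+\le g^2$ and $\chi=gs(\bar q)<1$. In case (a), all $d_t$ vanish. In case (b), (D.1) gives $g^2\le C\sqrt{\sigma^2+g^2}$, and hence $g^2\le C\sigma$. We choose $\sigma_0\ge1$ so large that this implies $g^2/(2\sigma^2)\le c_0\le1/2$.

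Fix $\nu\in(\chi,1)$ and take the state columns $w_t\xi_t$, where
$$w_t=\nu^{-t}e^{d_t/(2\sigma^2)} .$$
Their norms are bounded in terms of $T$ and the fixed parameters. Denote the attached Gaussians by $w_tz_t$, so that $z_t\sim\mathcal N(0,q_t)$. Put
$$r_t=\|h_t-z_t\|,\qquad\Delta_t=\big(\|\varphi(z_t)\|^2-|x_{t+1}|^2\big)_+\le2r_t .$$

The monotonicity facts above give
$$s(q_t)\le s(\bar q)e^{d_t/(4\sigma^2)}. \tag{D.4}$$
Since $\varphi^2=1-\varphi'$, they also give $0\le F'(q)\le g^2/(2q)$. In case (b), this is at most $1/2$ for $q\ge\sigma^2$. From $q_{t+1}\ge F(q_t)-g^2\Delta_t$ we then get
$$d_{t+1}\le\tfrac12d_t+g^2\Delta_t . \tag{D.5}$$
In case (a), (D.5) is trivial.

We apply the first part of Lemma 5.2 in case (a), and the second part together with (D.4) and (D.5) in case (b). In both cases the result is
$$w_{t+1}\,g\,\omega(x_{t+1})\le(\chi/\nu)\,w_tr_t .$$
Since $\omega(x_0)\le1$ and $w_0^2\le e$, it follows that
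$$\mathcal E_{\rm st}=\sum_{t<T}w_t^2\big(r_t^2-g^2\omega(x_t)^2\big)\ge-eg^2+\Big(1-\frac{\chi^2}{\nu^2}\Big)\sum_{t<T}\nu^{-2t}r_t^2 .$$
This is condition 1 of Proposition 3.3.

For condition 2, suppose that $\mathcal E_{\rm st}\le b$. Then $r_t\le C\nu^t$, and (D.5) shows that $d_t$ decays geometrically. The constants in both bounds are independent of $T$. Fix $s$ with $s(\bar q)<s<\rho/g$ and put $D_t^\circ=\varphi'(z_t)$. Since $\varphi'$ is 1-Lipschitz with values in $[0,1]$,
$$\|\varphi'(h_t)-D_t^\circ\|_{L^4}^4\le r_t^2 .$$
By (D.4), $\|D_t^\circ\|=s(q_t)\le s$ for all sufficiently large $t$.

Finally, every linear form in $Z$ can be written as $\zeta=\alpha z_t+\zeta'$, with $\zeta'$ centered and independent of $z_t$. The variable $\varphi'(z_t)^2$ is a decreasing function of $z_t^2$, so Chebyshev's association inequality gives
$$\mathbb E[\varphi'(z_t)^2z_t^2]\le s(q_t)^2q_t .$$
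Hence $\|D_t^\circ\zeta\|\le s(q_t)\|\zeta\|$, and condition 2 holds. The theorem follows from Proposition 3.3 with $\mathcal X=[-1,1]^N$ and $\mathcal U=\{u:\sigma\le\|u\|_2\le\bar\sigma\}$. ∎
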